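\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}

\title{Momentum Conic Descent in One Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum conic descent (MOCO), due to Li and Giannakis, minimizes a smooth convex function over a convex cone without projections. This note derives its convergence rates from one inequality that holds at every point of the cone and is proved by a four-line induction. Evaluating this inequality at three points gives the primal convergence theorem, its corollary on the objective error, and the bound on the stopping criterion. Dual convergence takes one more descent step. No conjugate function, cocoercivity inequality, or summation of errors is needed. All constants are retained or improved, and the bound on the squared stopping criterion drops from ${\cal O}(1/k)$ to ${\cal O}(1/k^2)$.
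\end{abstract}

\section{Introduction}

The subject of this note is the problem
\begin{align}\label{eq.prob}
\min_{\bx\in\cK} f(\bx)
\end{align}
with $f$ smooth and convex, and $\cK\subseteq\mathbb{R}^d$ a convex cone. Conic descent (CD) \cite{duchi} solves \eqref{eq.prob} by alternating a Frank-Wolfe (FW) type step with a minimization over the current ray; a similar rescaling appears in the greedy method of \cite{gao}. Li and Giannakis \cite{moco} replaced the gradient in CD by a running average. For the resulting algorithm, MOCO, they bounded the primal error, the dual infeasibility, and a computable stopping criterion.

Their primal analysis follows that of heavy ball FW \cite{heavy}. The cone is truncated at the norm of a solution, an affine model of $f$ is minimized over the truncated set, consecutive model minima are compared, and the resulting recursion is unrolled. Streamlined gap arguments of this kind are available for bounded domains \cite{nesterov18,mrp}. The two dual results of \cite{moco} take a separate route. Conjugate duality provides a cocoercivity inequality, this forces the gradients to converge, and their errors are then summed over the past. We know of no other published analysis of MOCO.

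The present proof leaves the cone intact and compares the iterate with the model at \emph{all} feasible points. The induction then involves neither a solution nor convexity, and its conclusion is strong enough to make the separate dual route unnecessary.

The ingredients have precedents. The model and the one-step smoothness estimate are those of \cite{moco,heavy}. An invariant of the form ``objective $\le$ affine model $+$ quadratic'' underlies Nesterov's estimate sequences \cite{nesterov04}; see \cite{grimmer} for a recent study of such certificates in unconstrained problems. Bounds against an arbitrary comparator, obtained from a trial step proportional to its norm, are used for relaxed greedy approximation in \cite{barron}. Bringing these ideas together yields the following.

\begin{itemize}
\item The primal theorem of \cite{moco} is obtained from a single induction, with no preparatory lemma.
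\item The dual theorems follow in a few lines each, and the stopping criterion is shown to decay faster than proved in \cite{moco}.
\item The rates need no strict convexity, so semidefinite programs (SDPs) require no second analysis.
\end{itemize}

\textbf{Notational conventions.} The norm $\|\cdot\|$ is arbitrary, $\|\cdot\|_*$ is its dual, and $\dist_*$ is distance in the dual norm. The dual cone is $\cK^*:=\{\bu \mid \langle\bu,\bx\rangle\ge0,~\forall\bx\in\cK\}$, and $(t)_+:=\max\{t,0\}$.

\section{Conic Descent with Momentum}

\subsection{Basic assumptions}

\begin{assumption}[Smoothness on a cone]\label{as.1}
The set $\cK$ is a convex cone containing $\mathbf{0}$, and for some $L>0$ one has $\|\nabla f(\bx)-\nabla f(\by)\|_*\le L\|\bx-\by\|$ for all $\bx,\by\in\cK$.
\end{assumption}

\begin{assumption}[Convexity]\label{as.2}
The function $f$ is convex on $\cK$, and \eqref{eq.prob} has a solution $\bx^*$. We write $R:=\|\bx^*\|$.
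\end{assumption}

Smoothness is used only through the usual bound, obtained by integrating along a segment: if $\by,\by+\bz\in\cK$, then
\begin{align}\label{eq.smooth}
f(\by+\bz)\le f(\by)+\langle\nabla f(\by),\bz\rangle+\tfrac{L}{2}\|\bz\|^2 .
\end{align}

\subsection{The MOCO algorithm}

Alg.~\ref{alg.moco} recalls the method, with $\by_k$ denoting the rescaled iterate $\eta_k\bx_k$. As in \cite{moco}, the minima in it are taken to be attained. Ties may be broken arbitrarily. All iterates lie in $\cK$, and lines 3, 6 and 7 give
\begin{align}\label{eq.search}
f(\by_{k+1})\le f(\bx_{k+1})\le f(\by_k+\theta\bv_k),\quad\forall\,\theta\ge0 .
\end{align}

\begin{algorithm}[t]
\caption{MOCO \cite{moco}}\label{alg.moco}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $\bx_0\in\cK$, $\bg_{-1}=\mathbf{0}$, $\delta_k=\frac{2}{k+2}$
\For{$k=0,1,\dots$}
\State $\eta_k\in\argmin_{\eta\ge0}f(\eta\bx_k)$, and $\by_k=\eta_k\bx_k$
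\State $\bg_k=(1-\delta_k)\bg_{k-1}+\delta_k\nabla f(\by_k)$
\State $\bv_k\in\argmin\{\langle\bg_k,\bv\rangle \mid \bv\in\cK,\ \|\bv\|\le1\}$
\State $\theta_k\in\argmin_{\theta\ge0}f(\by_k+\theta\bv_k)$
\State $\bx_{k+1}=\by_k+\theta_k\bv_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Primal-Dual Convergence from One Inequality}\label{sec.main}

\subsection{Primal convergence}

The primal theorem of \cite{moco} is phrased in terms of the models
\begin{align}\label{eq.phi}
\Phi_{k+1}(\bx):={}&(1-\delta_k)\Phi_k(\bx)\nonumber\\
&+\delta_k\big[f(\by_k)+\langle\nabla f(\by_k),\bx\rangle\big].
\end{align}
Since $\delta_0=1$, we are free to set $\Phi_0\equiv f(\by_0)$. By line 4, $\Phi_{k+1}$ is affine with slope $\bg_k$.

\begin{theorem}[Primal convergence]\label{thm.primal}
Under Assumption \ref{as.1}, for every $k\ge0$ and every $\bx\in\cK$,
\begin{align}\label{eq.key}
f(\by_k)\le\Phi_k(\bx)+\delta_kL\|\bx\|^2 .
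\end{align}
\end{theorem}

Evaluating this at $\bx^*$ and at $R\bv_k$ recovers the statements of \cite{moco}, remainder term included. Define
\begin{align*}
\beta_k&:=f(\bx^*)-\Phi_{k+1}(\bx^*),\\
\rho_k&:=\min\Big\{\beta_k,\ \frac{2LR^2}{(k+2)(k+3)}\Big\}.
\end{align*}

\begin{corollary}\label{cor.primal}
Under Assumptions \ref{as.1} and \ref{as.2}, for every $k\ge0$ one has $\beta_k\ge\rho_k\ge0$ and
\begin{align}
f(\by_{k+1})-f(\bx^*)&\le\frac{2LR^2}{k+3}-\beta_k, \label{eq.rate}\\
f(\by_{k+1})-\Phi_{k+1}(R\bv_k)&\le\frac{2LR^2}{k+3}\le\frac{2LR^2}{k+2}-\rho_k, \label{eq.gap}\\
\Phi_{k+1}(R\bv_k)+\rho_k&\le f(\bx^*). \label{eq.lower}
\end{align}
If $f$ is strictly convex and $\bx^*\ne\mathbf{0}$, as assumed in \cite{moco}, then $\rho_k=0$ only if $\by_0=\dots=\by_k=\bx^*$.
\end{corollary}

Inequality \eqref{eq.gap} is \cite[Theorem 1]{moco}. The properties required of $\rho_k$ in \cite[Lemma 2]{moco} are \eqref{eq.lower} and the last sentence of the corollary. Inequality \eqref{eq.rate} sharpens \cite[Corollary 1]{moco}.

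\textbf{The remainder term.} In \cite{moco}, $\rho_k$ is introduced by an existence statement and built from slacks in convexity inequalities. The largest value that this construction allows is $\beta_k$. The recursion in \cite[Appendix C]{moco} bounds the gap by $2LR^2/(k+2)$ without producing the term $-\rho_k$. As \eqref{eq.rate} shows, all of $\beta_k$ may be subtracted from the bound on the objective error. The gap bound is different: with $\rho_k=\beta_k$ it is false, by the example in Appendix \ref{apdx.example}. This is why $\rho_k$ is capped above.

\subsection{Dual convergence}

Each $\by_k$ is feasible and satisfies $\langle\nabla f(\by_k),\by_k\rangle=0$; see Appendix \ref{apdx.cor}. The remaining KKT condition is $\nabla f(\by_k)\in\cK^*$. Its violation is measured through the standard identity
\begin{align}\label{eq.dist}
\dist_*(\bg,\cK^*)=\sup\{-\langle\bg,\bv\rangle \mid \bv\in\cK,\ \|\bv\|\le1\}.
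\end{align}
This is strong duality for line 5, as used in \cite{duchi,moco}; its proof is recalled in Appendix \ref{apdx.dist}.

\begin{theorem}[Dual convergence]\label{thm.dual}
Under Assumptions \ref{as.1} and \ref{as.2}, for every $k\ge0$,
\begin{align*}
\big[\dist_*(\nabla f(\by_k),\cK^*)\big]^2\le\frac{4L^2R^2}{k+2}.
\end{align*}
\end{theorem}

This implies \cite[Theorem 2]{moco}, where the denominator is $k+1$. The proof is the sufficient decrease estimate for a plain CD step \cite{duchi}, which cannot lower $f$ below $f(\bx^*)$. Avoiding cocoercivity also matters for the hypotheses. That inequality holds for functions on the whole space, but can fail for a function that is smooth and convex only on a half-plane \cite{drori}. The proof here never leaves $\cK$.

\subsection{Stopping criterion}

By \eqref{eq.dist}, line 5 computes $\dist_*(\bg_k,\cK^*)=-\langle\bg_k,\bv_k\rangle$ at no extra cost. This number is the rate at which the model decreases along $\bv_k$. Evaluating \eqref{eq.key} at $\bx^*+R\bv_k$ shows that it must be small.

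\begin{theorem}[Stopping criterion]\label{thm.stop}
Under Assumptions \ref{as.1} and \ref{as.2}, for every $k\ge0$,
\begin{align*}
\big[\dist_*(\bg_k,\cK^*)\big]^2\le\frac{64L^2R^2}{(k+3)^2}\le\frac{8L^2R^2}{k+1}.
\end{align*}
\end{theorem}

The bound in \cite[Theorem 3]{moco} is $9.7L^2R^2/(k+1)$ for $k\ge2$. Thus the test $\langle\bg_k,\bv_k\rangle\ge-\sqrt{\epsilon}$ is passed after ${\cal O}(LR/\sqrt{\epsilon})$ iterations, where that bound gives ${\cal O}(L^2R^2/\epsilon)$. The point $\bx^*+R\bv_k$ can have norm $2R$, so it is out of reach once the cone has been truncated at radius $R$.

\section{Consequences for SDPs}

The memory efficient variant \cite[Alg.~2]{moco} minimizes $F(\mathbf{X})=f(\cG(\mathbf{X})-\mathbf{b})$ over positive semidefinite matrices under the trace norm, with $\cG$ linear. It is analyzed separately in \cite{moco} because $F$ need not be strictly convex.

Section \ref{sec.main} applies to it directly. Its search direction is $\mathbf{q}_k\mathbf{q}_k^\top$, where $\mathbf{q}_k$ is a unit eigenvector for the least eigenvalue of $\bg_k$. This solves line 5 unless that eigenvalue is positive, in which case $\bv_k=\mathbf{0}$. Either way \eqref{eq.search} holds, and lines 6 and 7 enter our proofs only through \eqref{eq.search}.

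Suppose that $\nabla F$, $\nabla f$ and the adjoint $\cG^*$ have Lipschitz constants $L_F$, $L_f$ and $\bar G$. Then one can take $L=\min\{L_F,\bar G^2L_f\}$, so that $L^2\le\bar G^2L_fL_F$. This gives the rate bounds in \cite[Theorems $1'$--$3'$]{moco}. The bounds there on recovering a matrix from its sketch are a separate matter, not treated here.

\section{Conclusion}

Stating the invariant of MOCO on the whole cone reduces its analysis to one short induction. The primal theorem and the bound on the stopping criterion are evaluations of that invariant, and the dual rate follows from the primal one by a single descent step.

\appendix

\subsection{Proof of Theorem \ref{thm.primal}}

The case $k=0$ holds because $\Phi_0\equiv f(\by_0)$. Assume \eqref{eq.key} at step $k$ for all points of $\cK$. Given $\bx\in\cK$, put $\bz:=\|\bx\|\bv_k\in\cK$. Then $\|\bz\|\le\|\bx\|$, and
\begin{align}\label{eq.lmo}
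\Phi_{k+1}(\bz)\le\Phi_{k+1}(\bx)
\end{align}
since $\bx/\|\bx\|$ is feasible in line 5 (or else $\bx=\bz=\mathbf{0}$). Therefore
\begin{align*}
&f(\by_{k+1})\stackrel{\eqref{eq.search}}{\le}f(\by_k+\delta_k\bz)\\
&\stackrel{\eqref{eq.smooth}}{\le}f(\by_k)+\delta_k\langle\nabla f(\by_k),\bz\rangle+\tfrac12\delta_k^2L\|\bx\|^2\\
&\stackrel{\eqref{eq.phi}}{=}\Phi_{k+1}(\bz)+(1-\delta_k)\big[f(\by_k)-\Phi_k(\bz)\big]+\tfrac12\delta_k^2L\|\bx\|^2\\
&\;\le\;\Phi_{k+1}(\bx)+\big(\delta_k-\tfrac12\delta_k^2\big)L\|\bx\|^2,
\end{align*}
where the last step uses \eqref{eq.lmo} and the induction hypothesis at $\bz$. Finally, $\delta_k-\frac12\delta_k^2=\frac{2(k+1)}{(k+2)^2}\le\frac{2}{k+3}=\delta_{k+1}$. \qed

\subsection{Proof of Corollary \ref{cor.primal}}\label{apdx.cor}

Theorem \ref{thm.primal} at step $k+1$ gives \eqref{eq.rate} for $\bx=\bx^*$, and the first inequality of \eqref{eq.gap} for $\bx=R\bv_k$. The second holds by the definition of $\rho_k$. Inequality \eqref{eq.lower} follows from \eqref{eq.lmo} at $\bx=\bx^*$ and $\rho_k\le\beta_k$.

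It remains to check the sign of $\beta_k$. By line 3, the function $t\mapsto f(t\by_\tau)$ on $t\ge0$ is minimal at $t=1$, so $\langle\nabla f(\by_\tau),\by_\tau\rangle=0$. Hence \eqref{eq.phi} makes $\beta_k$ an average, with positive weights, of
\begin{align*}
f(\bx^*)-f(\by_\tau)-\langle\nabla f(\by_\tau),\bx^*-\by_\tau\rangle,\quad 0\le\tau\le k .
\end{align*}
These numbers are nonnegative by convexity. Under strict convexity they vanish only when $\by_\tau=\bx^*$. If $R>0$, then $\rho_k=0$ forces $\beta_k=0$, which proves the last claim. \qed

\subsection{Proof of Theorem \ref{thm.dual}}

Let $\bv\in\cK$ satisfy $\|\bv\|\le1$ and $s:=-\langle\nabla f(\by_k),\bv\rangle\ge0$. By \eqref{eq.smooth},
\begin{align*}
f(\bx^*)\le f\big(\by_k+\tfrac{s}{L}\bv\big)\le f(\by_k)-\frac{s^2}{2L}.
\end{align*}
In view of \eqref{eq.dist}, it suffices to have $f(\by_k)-f(\bx^*)\le 2LR^2/(k+2)$. For $k\ge1$ this follows from \eqref{eq.rate}. For $k=0$, note that $\bx^*$ also minimizes $f$ on its own ray, so $\langle\nabla f(\bx^*),\bx^*\rangle=0$. Then \eqref{eq.smooth} gives $f(\by_0)\le f(\mathbf{0})\le f(\bx^*)+LR^2/2$. \qed

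\subsection{Proof of Theorem \ref{thm.stop}}

Let $s:=-\langle\bg_k,\bv_k\rangle=\dist_*(\bg_k,\cK^*)$ and $t>0$. Theorem \ref{thm.primal} at $\bx^*+t\bv_k$ gives
\begin{align*}
f(\bx^*)\le f(\by_{k+1})\le\Phi_{k+1}(\bx^*)-ts+\delta_{k+1}L(R+t)^2 .
\end{align*}
Since $\beta_k\ge0$, it follows that $s\le\delta_{k+1}L(R+t)^2/t$. Taking $t=R$, or $t\downarrow0$ if $R=0$, yields $s\le8LR/(k+3)$. The second inequality of the theorem holds because $(k+3)^2-8(k+1)=(k-1)^2\ge0$. \qed

\subsection{Proof of identity \eqref{eq.dist}}\label{apdx.dist}

For a bilinear function on a product of nonempty closed convex sets, one of them bounded, infimum and supremum commute \cite[Corollary 37.3.2]{rock}. Thus
\begin{align*}
\dist_*(\bg,\cK^*)&=\inf_{\bu\in\cK^*}\sup_{\|\bv\|\le1}\langle\bu-\bg,\bv\rangle\\
&=\sup_{\|\bv\|\le1}\inf_{\bu\in\cK^*}\langle\bu-\bg,\bv\rangle .
\end{align*}
The inner infimum equals $-\langle\bg,\bv\rangle$ if $\bv$ lies in $\cK^{**}$, the closure of $\cK$, and $-\infty$ otherwise. Replacing the closure by $\cK$ does not change the supremum. \qed

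\subsection{Why the remainder is capped}\label{apdx.example}

No proof above depends on this example. Take $\cK=\mathbb{R}^2_+$ with the $\ell_1$ norm, $\bx_0=\mathbf{0}$, and for $\varepsilon>0$ let
\begin{align*}
f(a,b)=3(a+b-1)^2+2(a-b)_+^2+\varepsilon(2a+b-1)^2 .
\end{align*}
This function is continuously differentiable and strictly convex, with $\bx^*=(0,1)$, $f(\bx^*)=0$ and $R=1$. On both quadratic pieces the Hessian entries are at most $10+8\varepsilon$ in modulus, so Assumption \ref{as.1} holds with $L=10+8\varepsilon$.

We have $\by_0=\mathbf{0}$ and $\nabla f(\by_0)=-(6+4\varepsilon,\,6+2\varepsilon)$. Hence $\bv_0=(1,0)$ and $\by_1=\big(\frac{6+4\varepsilon}{10+8\varepsilon},0\big)$. As $\varepsilon\to0$, one finds $f(\by_0)\to3$, $f(\by_1)\to\frac65$ and $\nabla f(\by_1)\to(0,-\frac{24}{5})$. Consequently
\begin{align*}
\beta_1=-\Phi_2(\bx^*)\to\tfrac13(6-3)+\tfrac23\big(\tfrac{24}{5}-\tfrac65\big)=\tfrac{17}{5}.
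\end{align*}
By \eqref{eq.lmo}, the gap $f(\by_2)-\Phi_2(R\bv_1)$ is at least $f(\bx^*)-\Phi_2(\bx^*)=\beta_1$. Bounding it by $2LR^2/3-\beta_1$ would force $\beta_1\le L/3$. Since $L/3\to\frac{10}{3}<\frac{17}{5}$, this fails for all small $\varepsilon>0$. \qed

\end{document}
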